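# Model Averaging for Fragmentary Data: From the Best Weights to the Exact Local Minimax Risk Under Normality

Claude

*Autonomous unpublished manuscript*

Model averaging for fragmentary data is usually justified by comparison with the best weighted average of the available-case regressions. In this article, we construct an averaging estimator that also meets a stronger standard. Suppose that the numbers of availability patterns and data sources are $o(p)$ and that $p\log n_1=o(n_1)$, where $p$ is the number of covariates and $n_1$ is the number of complete cases. With heteroscedastic errors, and under moment and leverage conditions, its loss is at most that of the best weights plus $o_p(p)$. With conditionally normal data, a well-conditioned design, and a nonvanishing fraction of complete cases, it attains the local minimax risk among all estimators of the regression coefficient, up to $o(p/n)$. The constant is exact, and the signal strengths of the sources need not be known. An example shows that the gain over the best weights, and over the Cramér–Rao bound, can be arbitrarily large. It also shows that the optimality theorem of Fang, Lan, Tong, and Shao (2019) does not hold as stated.

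KEY WORDS: Adaptive shrinkage; Asymptotic optimality; Local minimax risk; Missing covariates; Multiple data sources.

## 1. INTRODUCTION

When records from several sources are merged, most subjects end up with only some of the covariates. Fang et al. (2019) called such data fragmentary. A regression with more covariates must then be fitted to fewer subjects, and they proposed to settle this conflict by averaging one regression for each availability pattern.

To describe their result, let
$$y_i=\mu_i+\varepsilon_i,\qquad \mu_i=x_i^\top\beta,\qquad i=1,\dots,n, \tag{1}$$
with $x_i\in\mathbb R^p$. For subject $i$ we see $y_i$ and the covariates indexed by $D_i$. The distinct patterns are $\Delta_1=\{1,\dots,p\},\Delta_2,\dots,\Delta_K$. Put $\mathcal S_k=\{i:D_i\supseteq\Delta_k\}$, $n_k=|\mathcal S_k|$, and $p_k=|\Delta_k|$. Let $X_k$ be the design matrix of the covariates $\Delta_k$ on $\mathcal S_k$, and let $\hat\beta_k\in\mathbb R^p$ be the corresponding least-squares estimator, padded with zeros. Thus $\mathcal S_1$ is the set of complete cases (CC). For predicting subjects with all covariates, the loss and the oracle loss are
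$$L_n(b)=\|X_1(b-\beta)\|^2,\qquad L_n^*=\min_{w\in\mathcal H_K}L_n\Big(\sum_{k=1}^Kw_k\hat\beta_k\Big),$$
where $\mathcal H_K$ is the unit simplex. Fang et al. chose weights $\tilde w$ by delete-one cross-validation, with every candidate refitted on $\mathcal S_1$. Their main theorem asserts that
$$L_n\Big(\sum_k\tilde w_k\hat\beta_k\Big)\Big/L_n^*\to_p1. \tag{2}$$

This kind of optimality goes back to Li (1987), Hansen (2007), and Hansen and Racine (2012). For incomplete covariates it has also been studied by Zhang (2013), Yuan, Wu, and Fang (2022), and Lin et al. (2023). Yuan, Fang, and Ni (2022) observed that fitting and weighting on different samples biases the Mallows criterion, and corrected it. For general affine candidates with iid sub-Gaussian errors, Peng (2026) obtained the optimal remainder in the oracle inequality. In all of these results the benchmark is the best combination of given candidates, which may itself be inefficient.

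A separate literature compares with wider classes of estimators. Robins, Rotnitzky, and Zhao (1994) developed efficiency theory in fixed dimension. Risebrow and Berrett (2026) found minimax rates in growing dimension, up to constant factors, for covariates missing completely at random. Neither determines how much can be gained by shrinking weak sources, which is the gain that averaging seeks.

In this article, we give one estimator that meets both standards, provided that the numbers of patterns and sources are $o(p)$ and $p\log n_1=o(n_1)$.

1. Under moment and leverage conditions, its loss is at most $L_n^*+o_p(p)$. No model for the covariates is needed (Theorem 1).
2. Under conditional normality, with a well-conditioned design and $n_1/n$ bounded away from zero, it is adaptively locally minimax among all estimators of $\beta$, with the exact constant. The patterns may be nonmonotone and may depend on the always available covariates. This is our main result (Theorem 2).
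3. In an example satisfying all the conditions of Fang et al., the ratio in (2) has an arbitrarily large limit. Our estimator improves on the oracle by a further arbitrarily large factor, even if the oracle may use unrestricted real weights (Theorem 3).

Section 2 describes the estimator, Section 3 gives the theory, and Section 4 presents the example. Section 5 concludes. Proofs are collected in the Appendix.

## 2. MODEL AVERAGING APPROACH

### 2.1 Idea and Procedure

A scalar weight acts on all coefficients of a candidate at once. To take a rarely observed source from the CC fit, an average must also take that fit's noisy coefficients for every other source. We therefore add a candidate that pools all patterns and shrinks according to the strength of each source.

Divide the covariates into $S$ groups, called sources, of sizes $d_1,\dots,d_S$. Write $\beta_{(s)}$ and $W_{ss}$ for the corresponding blocks of a vector and a matrix. The first source $u_i$ contains the intercept and is always available. The patterns need not be unions of sources. Write $x_i=(u_i^\top,z_i^\top)^\top$ and $v_i=(z_i^\top,y_i)^\top$. The new candidate is derived from the working model
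$$v_i\sim N(Au_i,\Psi),\qquad \theta=(A,\Psi). \tag{3}$$
Under (3), $\beta=\beta(\theta)$ has components $\beta_z=\Psi_{zz}^{-1}\Psi_{zy}$ and $\beta_u=A_y^\top-A_z^\top\beta_z$. Denote its derivative by $\dot\beta(\theta)$.

Let $\Omega_i$ be the inverse of the submatrix of $\Psi$ for the observed entries of $v_i$, padded with zeros. Give the pairs $(a,H)$, with $H$ symmetric, the Frobenius inner product. The Fisher information is the operator
$$\mathcal J_\theta(a,H)=\sum_{i=1}^n\big(\Omega_iau_iu_i^\top,\ \tfrac12\Omega_iH\Omega_i\big). \tag{4}$$
Define
$$V(\theta)=\dot\beta(\theta)\mathcal J_\theta^{-1}\dot\beta(\theta)^\top,\qquad \Sigma(\theta)=n_1^{-1}E_\theta(X_1^\top X_1).$$
The first matrix is the Cramér–Rao bound for $\beta$ when all of $\theta$ is unknown.

For $t\in[0,\infty)^S$, let $\mathcal W(t)=\{W\succeq0:\operatorname{tr}W_{ss}\le t_s^2\text{ for all }s\}$. For positive definite $\Sigma$ and $V$, put
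$$B(W)=\operatorname{tr}\big[\Sigma\{V-V(V+W)^{-1}V\}\big],\qquad \rho(t;\Sigma,V)=\max_{W\in\mathcal W(t)}B(W). \tag{5}$$
This is a concave maximization. Let $W_t$ be the maximizer of least Frobenius norm, and define the shrinkage matrix $T(t;\Sigma,V)=W_t(W_t+V)^{-1}$.

Set
$$\tau=\frac{K+S}{p}+\frac{p\log n_1}{n_1},\qquad \delta=\min(\tau^{1/4},1/4).$$
Independently assign each subject to a validation set $\mathcal V$ with probability $\delta$, to a pilot set $\mathcal P$ with probability $\delta$, and otherwise to neither. Let $\mathcal V_1=\mathcal V\cap\mathcal S_1$ and $\mathcal P_1=\mathcal P\cap\mathcal S_1$. Let $\mathcal M$ contain all subjects outside $\mathcal V_1\cup\mathcal P_1$.

*Step 1 (pilot).* On $\mathcal P_1$, regress $v_i$ on $u_i$ to get the usual unbiased estimators $\tilde\theta=(\tilde A,\tilde\Psi)$. Then $\tilde\beta=\beta(\tilde\theta)$ is the least-squares estimator of (1) on $\mathcal P_1$. Let $X_0$ be its design matrix and $\tilde\sigma^2$ its residual mean square. Estimate the source strengths by
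$$\hat t_s=\Big[\|\tilde\beta_{(s)}\|^2-\tilde\sigma^2\operatorname{tr}\{(X_0^\top X_0)^{-1}\}_{ss}\Big]_+^{1/2}.$$

*Step 2 (pooling).* Let $\tilde\Omega_i$ be $\Omega_i$ at $\tilde\theta$, and let $\tilde{\mathcal J}$ be (4) at $\tilde\theta$ with the sum restricted to $\mathcal M$. Put $\tilde e_i=v_i-\tilde Au_i$, $G_0=\sum_{i\in\mathcal P_1}u_iu_i^\top$, and $h_{il}=u_i^\top G_0^{-1}u_l$. Compute
$$U=\sum_{i\in\mathcal M}\Big(\tilde\Omega_i\tilde e_iu_i^\top,\ \tfrac12\tilde\Omega_i\Big\{\frac{\tilde e_i\tilde e_i^\top}{1+h_{ii}}-\tilde\Psi\Big\}\tilde\Omega_i\Big),\qquad Z=\tilde\beta+\dot\beta(\tilde\theta)\tilde{\mathcal J}^{-1}U.$$
Because of the zeros in $\tilde\Omega_i$, only observed data enter.

*Step 3 (shrinkage).* With $\tilde\Sigma=\Sigma(\tilde\theta)$ and $\tilde V=\dot\beta(\tilde\theta)\tilde{\mathcal J}^{-1}\dot\beta(\tilde\theta)^\top$, set
$$b_0=T(\hat t;\tilde\Sigma,\tilde V)\,Z.$$

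### 2.2 Weight Optimization

For $k=1,\dots,K$, let $b_k$ be $\hat\beta_k$ recomputed on $\mathcal S_k\setminus\mathcal V$. Any of $b_0,\dots,b_K$ that is undefined is set to zero. With $b(w)=\sum_{k=0}^Kw_kb_k$, our estimator is
$$\hat\beta=b(\hat w),\qquad \hat w\in\operatorname*{argmin}_{w\in\mathcal H_{K+1}}\sum_{i\in\mathcal V_1}\{y_i-x_i^\top b(w)\}^2. \tag{6}$$
The prediction at $x^*$ is $x^{*\top}\hat\beta$. The averaging step protects it when (3) is wrong.

*Remark 1.* The ingredients have well-known origins. Step 2 is a bias-corrected scoring step for incomplete normal data (Hartley and Hocking 1971), with a small separate pilot sample as in Bickel (1982). Problem (5) follows Pinsker (1980). Its form for several quadratic constraints, with known radii and noise covariance, was studied by Juditsky and Nemirovski (2018). Adapting through estimated block norms is due to Efromovich and Pinsker (1984), and (6) is hold-out aggregation (Nemirovski 2000; Tsybakov 2003). Our contribution is to identify the exact local minimax risk for fragmentary data and to attain it without knowing the radii or the covariance, while keeping the comparison with $L_n^*$.

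## 3. THEORETICAL RESULTS

Throughout, $\Lambda\ge1$ is fixed and $C$ denotes constants depending only on $\Lambda$. For a matrix, $\|\cdot\|$ is the spectral norm. For a tuple of matrices, it is the largest spectral norm.

We first recall the conditions under which Fang et al. stated (2). Let $\tilde R_n(w)$ be the expected loss, given the covariates, when all candidates are fitted on $\mathcal S_1$. Let $\tilde\xi_n$ be its minimum over $\mathcal H_K$, and let $w_k^0$ be the $k$th vertex of $\mathcal H_K$. For some $G\ge1$, they assumed:

- (C1)–(C2): the errors have bounded $4G$th moments and variances bounded away from zero;
- (C3): the CC leverages of model $k$ are $O(p_k/n_1)$;
- (C4): $K\tilde\xi_n^{-2G}\sum_k\tilde R_n(w_k^0)^G\to0$;
- (C5): $p/n_1\to0$ and $p=O(\tilde\xi_n)$;
- (C6): $\|X_1^\top X_1\|=O(n_1)$;
- (C7): availability depends only on the always available covariates;
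- (C8): in each pattern, the conditional mean of the unavailable covariates is linear in the available ones.

Our first result concerns their benchmark.

**Theorem 1.** Assume (1) and $\tau\to0$. Suppose that, conditionally on all covariates and patterns,

(A1) the errors are independent, with mean zero and $E\varepsilon_i^4\le\Lambda$;

(A2) for each $k$, $X_k$ has full column rank and leverages at most $\Lambda p/n_k$, and $\sum_{i\in\mathcal S_k}\mu_i^2\le\Lambda n_k$.

Then
$$L_n(\hat\beta)\le L_n^*+O_p(\tau^{1/8}p).$$
In particular, $L_n(\hat\beta)/L_n^*\le1+o_p(1)$ if $p=O_p(L_n^*)$.

Conditions (C6)–(C8) are not needed, so availability may depend on unobserved covariates. The ratio $n_1/n$ may tend to zero. The condition $p=O_p(L_n^*)$ is the counterpart of (C5) for the fits actually averaged.

Condition (C4) is replaced by $K=o(p)$, which allows badly biased candidates. Since $\tilde\xi_n\le\tilde R_n(w_1^0)=O(p)$, (C4) implies $K=o(p^{G/2})$, and hence $K=o(p)$ when $G\le2$. On the other hand, we bound the leverages and the mean square of $\mu_i$ on every $\mathcal S_k$, and we need an extra logarithm in (C5).

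To compare with all estimators, we use the following conditions.

(A3) Given the $u_i$ and the patterns, the $v_i$ are independent and follow (3), with
$$\theta\in\Theta_\Lambda=\{(A,\Psi):\|A\|\le\Lambda,\ \Lambda^{-1}I\preceq\Psi\preceq\Lambda I\}.$$

(A4) $n_1\ge n/\Lambda$, $\max_i\|u_i\|^2\le\Lambda p$, and
$$\Lambda^{-1}nI\preceq\sum_{i\in\mathcal S_1}u_iu_i^\top\preceq\sum_{i=1}^nu_iu_i^\top\preceq\Lambda nI.$$

Condition (A3) allows the missingness mechanism (C7) and imposes no distribution on the first source. From now on the $u_i$ and the patterns are treated as fixed. The risk of an estimator $b$ is
$$R(b,\theta)=E_\theta\min\big\{\|b-\beta(\theta)\|^2_{\Sigma(\theta)},1\big\},\qquad \|x\|_\Sigma^2=x^\top\Sigma x.$$
This is the out-of-sample version of $L_n/n_1$. The cap at one is far above the relevant scale $p/n$, and only limits the effect of rare degenerate samples. Define
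$$t(\theta)=\big(\|\beta_{(1)}(\theta)\|,\dots,\|\beta_{(S)}(\theta)\|\big),\qquad \rho_n(\theta)=\rho\big(t(\theta);\Sigma(\theta),V(\theta)\big).$$

An intermediate result describes (5). Let
$$r(T,W)=\operatorname{tr}\big[\Sigma\{(I-T)W(I-T)^\top+TVT^\top\}\big].$$
Thus $r(T,\beta\beta^\top)$ is the mean squared $\Sigma$-error of $TZ$ when $Z$ has mean $\beta$ and covariance $V$.

**Lemma 1.** Suppose that the eigenvalues of $\Sigma$ and $nV$ lie in $[\Lambda^{-1},\Lambda]$. Write $\rho(t)=\rho(t;\Sigma,V)$ and $T_t=T(t;\Sigma,V)$. Then $\|T_t\|\le C$, and for all $t,t'$:

(i) $r(T_t,W)^{1/2}\le\rho(t)^{1/2}+C\|t-t'\|$ for every $W\in\mathcal W(t')$;

(ii) $|\rho(t)^{1/2}-\rho(t')^{1/2}|\le C\|t-t'\|$;

(iii) $\rho(t)$ lies between $C^{-1}$ and $C$ times $\sum_s\min(t_s^2,d_s/n)$.

Take any $\zeta_n\to0$ with $n\zeta_n^2/p\to\infty$. Consider the parameters near $\theta$ at which no source is stronger than it is at $\theta$:
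$$\mathcal N(\theta)=\{\theta':\|\theta'-\theta\|\le\zeta_n,\ t_s(\theta')\le t_s(\theta)\text{ for all }s\}.$$
We can now state the main result.

**Theorem 2.** Assume (A3), (A4), and $\tau\to0$.

(a) For all large $n$ and every $\theta\in\Theta_\Lambda$,
$$R(\hat\beta,\theta)\le\rho_n(\theta)+C\tau^{1/8}p/n.$$

(b) Uniformly in $\theta\in\Theta_\Lambda$,
$$\inf_b\sup_{\theta'\in\mathcal N(\theta)}R(b,\theta')=\rho_n(\theta)+o(p/n),\qquad \sup_{\theta'\in\mathcal N(\theta)}R(\hat\beta,\theta')=\rho_n(\theta)+o(p/n).$$
The infimum is over all estimators, including randomized ones and ones that depend on the center $\theta$.

Consequently, along any sequence in $\Theta_\Lambda$ for which $(n/p)\sum_s\min(\|\beta_{(s)}\|^2,d_s/n)$ is bounded away from zero,
$$\frac{\sup_{\theta'\in\mathcal N(\theta)}R(\hat\beta,\theta')}{\inf_b\sup_{\theta'\in\mathcal N(\theta)}R(b,\theta')}\to1. \tag{7}$$

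Statement (7) replaces the infimum over weights in (2) by an infimum over all estimators. Its side condition holds, for instance, if one source contains a fixed fraction of the covariates and has coefficient norm bounded away from zero. The bound $\rho_n$ never exceeds the Cramér–Rao value $\operatorname{tr}(\Sigma V)$. By Lemma 1(iii), it is much smaller when most covariates belong to weak sources.

*Remark 2.* The proof of Theorem 2 uses $K$ only in the weighting step (6). If $K$ is deleted from the definition of $\tau$, the theorem holds for $b_0$ with no restriction on the number of patterns.

## 4. COMPARISON WITH EXISTING BENCHMARKS

Fix an integer $m\ge2$, let $d\to\infty$, and take $n=m^3d^2$. There are three sources, with
$$(d_1,d_2,d_3)=(m^3d,\ d,\ md),\qquad \|\beta_{(1)}\|=1,\qquad \|\beta_{(2)}\|^2=m^2/d,\qquad \beta_{(3)}=0.$$
The errors and the covariates other than the intercept are iid $N(0,1)$. Independently of everything else, each subject is complete with probability $m^{-3}$ and otherwise has only the first source. Thus $K=2$. Put
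$$q=m^2+m+1,\qquad f_m=1+m^2(m^2+1)/q.$$

**Theorem 3.** In this example $\tau\to0$, and almost surely (C1)–(C8) and (A1)–(A4) hold for large $d$. Moreover, $L_n(b)=\{1+o(1)\}n_1\|b-\beta\|_\Sigma^2$ uniformly in $b$, and:

(a) $d^{-1}L_n(\sum_k\tilde w_k\hat\beta_k)\to_pf_m+m^3(m-1)^2/q$;

(b) $d^{-1}L_n^*\to_pf_m$, and the limit is unchanged if $\mathcal H_2$ is replaced by $\mathbb R^2$;

(c) $d^{-1}n_1\operatorname{tr}(\Sigma V)\to m+2$ almost surely;

(d) $\limsup d^{-1}n_1R(\hat\beta,\theta)\le2$ almost surely.

Table 1. The limits in Theorem 3

| | $m=2$ | $m=10$ | Large $m$ |
|---|---|---|---|
| Weights of Fang et al. | 5 | 821.7 | $\sim m^3$ |
| Infeasible best weights | 27/7 | 92.0 | $\sim m^2$ |
| Cramér–Rao bound | 4 | 12 | $\sim m$ |
| Proposed estimator | $\le2$ | $\le2$ | $\le2$ |

Parts (a) and (b) show that (2) fails under (C1)–(C8). Cross-validation on $\mathcal S_1$ ignores the variance that the small model saves by using all $n$ subjects. That saving is of order $p$, which is not negligible because $L_n^*=O_p(p)$ under (1). The example does not contradict Lemma 1 of Fang et al., which concerns only the CC fits.

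Parts (b) and (d) show that no improved criterion for weighting the original candidates can match $\hat\beta$ here. Parts (c) and (d) show that efficient unbiased estimation cannot match it either.

## 5. CONCLUDING REMARKS

The best weighted average of available-case regressions can be far from the best use of fragmentary data. Under (A3), (A4), and $\tau\to0$, one pooled and shrunken candidate closes the gap to first order. Validation preserves the comparison with the best weights when the normal model fails.

The results have limits. The minimax statement needs conditional normality, and hence homoscedastic errors, as well as a nonvanishing fraction of complete cases. We have treated only prediction for subjects with all covariates. The exponent $1/8$ has not been optimized, and we have not studied finite sample performance numerically.

## APPENDIX: PROOFS

We take $n$ large, so that $\delta^4=\tau$. Note that $\tau\to0$ forces $p\to\infty$. Two positive definite matrices *agree within* $1+\epsilon$ if each is at most $1+\epsilon$ times the other in the order $\preceq$.

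### A.1 Preliminaries

We use two standard inequalities.

(F1) (Tropp 2012, Theorem 1.1.) Let $a_i\in\mathbb R^j$ satisfy $\sum_ia_ia_i^\top=I$ and $\|a_i\|^2\le h$, and let $I_i$ be iid Bernoulli$(\delta)$. Then
$$P\Big(\Big\|\delta^{-1}\sum_iI_ia_ia_i^\top-I\Big\|>\delta\Big)\le2j\exp\{-\delta^3/(3h)\}.$$
If $j\le p$ and $h\le Cp/n_1$, this is $O(n_1^{-3})$, because $\delta^3n_1/p\ge\delta^{-1}\log n_1$.

(F2) (Davidson and Szarek 2001, Theorem II.13.) For $j\ge l$, the singular values of a $j\times l$ standard normal matrix all lie within $\sqrt l+x$ of $\sqrt j$, with probability at least $1-2e^{-x^2/2}$.

Let $X_v$ and $\varepsilon_v$ be the design matrix and the errors on $\mathcal V_1$.

**Lemma A.1.** Under (A1) or (A3), there is a random variable $\chi\ge0$ with $E\chi^2\le CK$ and the following property. Whenever $\delta^{-1}X_v^\top X_v$ and a matrix $Q$ agree within $1+C\delta$,
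$$\|\hat\beta-\beta\|_Q\le(1+C\delta)\min_{w\in\mathcal H_{K+1}}\|b(w)-\beta\|_Q+C\delta^{-1/2}\chi.$$

*Proof.* Let $P$ be the projector onto the span of the vectors $X_v(b_k-b_0)$, and put $\chi=\|P\varepsilon_v\|$. The projector has rank at most $K$ and is independent of $\varepsilon_v$. Hence $E\chi^2\le CK$.

The vector $X_v\hat\beta$ is the projection of $X_v\beta+\varepsilon_v$ onto the convex set $\{X_vb(w)\}$. Since $\varepsilon_v^\top(I-P)X_vb(w)$ does not depend on $w$, it is also the projection of $X_v\beta+P\varepsilon_v$. Projection onto a convex set is nonexpansive, so
$$\|X_v(\hat\beta-\beta)\|\le\min_w\|X_v\{b(w)-\beta\}\|+\chi.$$
Changing norms gives the claim. ∎

### A.2 Proof of Theorem 1

Put $G_k=X_k^\top X_k$, and let $G_{kv}$ be the part of this sum contributed by $\mathcal V$. By (F1) and $K\le n_1$, with probability tending to one, $\delta^{-1}G_{kv}$ and $G_k$ agree within $1+C\delta$ for every $k$. In particular, $G_{kv}\preceq G_k/2$. By Chebyshev's inequality, $\max_k\|y_{\mathcal S_k}\|^2/n_k\le C$ with probability at least $1-CK/n_1\to1$.

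Let $\hat e_{ik}$ be the residuals of $\hat\beta_k$, and let $I_i=1\{i\in\mathcal V\}$. The normal equations give, on the coordinates $\Delta_k$,
$$b_k-\hat\beta_k=-(G_k-G_{kv})^{-1}G_k^{1/2}g_k,\qquad g_k=\sum_{i\in\mathcal S_k}(I_i-\delta)G_k^{-1/2}x_{i\Delta_k}\hat e_{ik}.$$
Since $\mathcal S_1\subseteq\mathcal S_k$, on the first event we have $\|X_1(b_k-\hat\beta_k)\|\le2\|g_k\|$. By (A2),
$$E(\|g_k\|^2\mid y)\le\delta\Lambda(p/n_k)\|y_{\mathcal S_k}\|^2.$$

The weight $w^*$ attaining $L_n^*$ depends on the data but not on the split. Convexity and the conditional Markov inequality therefore give
$$\Big\|X_1\sum_kw_k^*(b_k-\hat\beta_k)\Big\|^2\le4\sum_kw_k^*\|g_k\|^2=O_p(\delta p).$$
Apply Lemma A.1 with $Q=G_1$ and $w=(0,w^*)$. Since $K/\delta\le\delta^3p$,
$$L_n(\hat\beta)^{1/2}\le(1+C\delta)(L_n^*)^{1/2}+O_p\{(\delta p)^{1/2}\}.$$
Finally, $L_n^*\le L_n(\hat\beta_1)=O_p(p)$ by (1). Squaring proves the theorem. ∎

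### A.3 Proof of Lemma 1

Completing the square shows that $B(W)=\min_Tr(T,W)$, with the minimum at $T=W(W+V)^{-1}$. Also, $\|I-T_t\|=\|V(V+W_t)^{-1}\|\le\Lambda^2$.

For $W\in\mathcal W(t)$, the derivative of $B$ at $W_t$ in the direction $W-W_t$ equals $r(T_t,W)-r(T_t,W_t)$. It is nonpositive because $W_t$ is a maximizer. Thus $r(T_t,W)\le\rho(t)$.

Now let $W\in\mathcal W(t')$. Let $D$ be block diagonal with blocks $\min(1,t_s/t_s')I$, read as $I$ when $t_s'=0$. Then $DWD\in\mathcal W(t)$ and $\|(I-D)W^{1/2}\|_F\le\|t-t'\|$. The number $r(T,W)^{1/2}$ is the Frobenius norm of
$$\big[\Sigma^{1/2}(I-T)W^{1/2},\ \ \Sigma^{1/2}TV^{1/2}\big].$$
Replacing $W^{1/2}$ by $DW^{1/2}$ here gives $r(T,DWD)^{1/2}$. The triangle inequality proves (i). Taking $W=W_{t'}$ in (i), and then exchanging $t$ and $t'$, proves (ii).

For the upper bound in (iii), use $B(W)\le r(T,W)$, where $T$ is block diagonal with blocks $1\{t_s^2>d_s/n\}I$. For the lower bound, take $W$ block diagonal with blocks $\min(t_s^2/d_s,1/n)I$. As $W\preceq\Lambda V$, every $T$ satisfies
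$$Cr(T,W)\ge\|(I-T)W^{1/2}\|_F^2+\|TW^{1/2}\|_F^2\ge\tfrac12\operatorname{tr}W.\qquad∎$$

### A.4 Proof of Theorem 2(a)

**Smoothness.** Put $\sigma^2=\Psi_{yy}-\Psi_{yz}\beta_z$, $\nu=(A_z,\Psi_{zz},\sigma^2)$, and $\phi=(\beta,\nu)$. The map $\theta\mapsto\phi$ is inverted by
$$A_y=\beta_u^\top+\beta_z^\top A_z,\qquad \Psi_{zy}=\Psi_{zz}\beta_z,\qquad \Psi_{yy}=\sigma^2+\beta_z^\top\Psi_{zz}\beta_z.$$
On $\Theta_{2\Lambda}$, both maps consist of a fixed number of sums, products, and inversions, and all the matrices involved have bounded spectral norm. Recall that $\|M_1HM_2\|_F\le\|M_1\|\|H\|_F\|M_2\|$. The derivatives of both maps are therefore bounded operators for the Frobenius norm, and change by at most $C\|\theta-\theta'\|$ between $\theta$ and $\theta'$. The second derivatives are bounded for the spectral norm.

Explicitly, with $\gamma=(-\beta_z^\top,1)^\top$,
$$\dot\beta_z(a,H)=\Psi_{zz}^{-1}(H\gamma)_z,\qquad \dot\beta_u(a,H)=a^\top\gamma-A_z^\top\dot\beta_z(a,H). \tag{A.1}$$

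By (A4), the eigenvalues of $\mathcal J_\theta/n$ lie in $[C^{-1},C]$; the complete cases supply the lower bound. The same then holds for $\mathcal I/n$, where $\mathcal I$ is the information in the coordinates $\phi$. It holds for $nV$, because $V$ is the $\beta$ block of $\mathcal I^{-1}$. It also holds for $\Sigma$, which becomes $\operatorname{diag}(n_1^{-1}\sum_{\mathcal S_1}u_iu_i^\top,\Psi_{zz})$ on replacing $z_i$ by $z_i-A_zu_i$. The values of each of $\mathcal J$, $\mathcal I$, $V$, and $\Sigma$ at $\theta$ and $\theta'$ agree within $1+C\|\theta-\theta'\|$.

**A good event.** Apply (F1) on $\mathcal S_1$ to the normalized $u_i$ and to the scalars $n_1^{-1/2}$. Outside an event of probability $O(n^{-3})$, the sizes of $\mathcal P_1$ and $\mathcal V_1$, and their sums of $u_iu_i^\top$, agree within $1+C\delta$ with $\delta$ times those of $\mathcal S_1$. Fix such a split, and put $n_0=|\mathcal P_1|$.

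The matrix $\Psi^{-1/2}(\tilde A-A)G_0^{1/2}$ is standard normal. It is independent of $(n_0-d_1)\tilde\Psi$, which is Wishart with scale $\Psi$. Apply (F2) to these two matrices. Apply it also to the rows $z_i-A_zu_i$ on $\mathcal P_1$ and on $\mathcal V_1$, and to their projections onto the columns of the first source. We obtain an event $\mathcal E$ of probability $1-O(n^{-3})$ on which
$$\|\tilde\theta-\theta\|\le\eta:=C\Big(\frac{p+\log n}{\delta n}\Big)^{1/2},$$
and on which $X_0^\top X_0$ and $X_v^\top X_v$ both agree with $\delta n_1\Sigma$ within $1+C\delta$.

From $p\log n/n\le C\tau$ and $1/p\le\tau$ we get
$$\eta^2\le C\delta^3,\qquad \eta^4\le C\delta^2p/n.$$
The terms of (4) omitted from $\tilde{\mathcal J}$ have total norm at most $C\delta n$. Hence, on $\mathcal E$, $\tilde\Sigma$ and $\tilde V$ agree with $\Sigma$ and $V$ within $1+C\delta$.

**The source strengths.** Write $t=t(\theta)$ and $O=(X_0^\top X_0)^{-1}$. Given $X_0$, we have $\tilde\beta\sim N(\beta,\sigma^2O)$, independently of $\tilde\sigma^2\sim\sigma^2\chi^2_{n_0-p}/(n_0-p)$. Moreover, $\hat t_s^2=(t_s^2+l_s+q_s)_+$, where
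$$l_s=2\beta_{(s)}^\top(\tilde\beta-\beta)_{(s)},\qquad q_s=\|(\tilde\beta-\beta)_{(s)}\|^2-\tilde\sigma^2\operatorname{tr}O_{ss}.$$
When $\|O\|\le C/(\delta n)$, as on $\mathcal E$, we have $E(l_s^2\mid X_0)\le Ct_s^2/(\delta n)$ and
$$E(q_s^2\mid X_0)=2\sigma^4\operatorname{tr}(O_{ss}^2)+\frac{2\sigma^4(\operatorname{tr}O_{ss})^2}{n_0-p}\le\frac{Cd_s}{(\delta n)^2}.$$
Now $|\hat t_s-t_s|\le|l_s|/t_s+|q_s|^{1/2}$, where the first term is zero if $t_s=0$. Therefore
$$E\,1_{\mathcal E}\|\hat t-t\|^2\le\frac{C\sum_s\sqrt{d_s}}{\delta n}\le\frac{C\sqrt{Sp}}{\delta n}\le\frac{C\delta p}{n}. \tag{A.2}$$

**The pooled estimator.** Put $e_i=v_i-Au_i$ and $f_i=(A-\tilde A)u_i$. Substituting $\tilde e_i=e_i+f_i$ gives $U=\tilde{\mathcal J}(\theta-\tilde\theta)+U_1+U_2$, where
$$U_1=\sum_{i\in\mathcal M}\Big(\tilde\Omega_ie_iu_i^\top,\ \frac{\tilde\Omega_i(e_ie_i^\top-\Psi)\tilde\Omega_i}{2(1+h_{ii})}\Big),$$
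$$U_2=\sum_{i\in\mathcal M}\Big(0,\ \frac{\tilde\Omega_i(e_if_i^\top+f_ie_i^\top+f_if_i^\top-h_{ii}\Psi)\tilde\Omega_i}{2(1+h_{ii})}\Big).$$
Thus $Z-\beta=Z_0+Z_1+Z_2$, with
$$Z_0=\beta(\tilde\theta)+\dot\beta(\tilde\theta)(\theta-\tilde\theta)-\beta(\theta),\qquad Z_j=\dot\beta(\tilde\theta)\tilde{\mathcal J}^{-1}U_j\quad(j=1,2).$$
By Taylor's theorem, $\|Z_0\|^2\le C\eta^4\le C\delta^2p/n$ on $\mathcal E$.

Let $\mathcal F$ be generated by the data of $\mathcal P_1$ and the covariates of $\mathcal V_1$, so that $\mathcal E\in\mathcal F$. Given $\mathcal F$, $U_1$ has mean zero. By normality, the conditional variance of $\langle U_1,(a,H)\rangle$ is
$$\sum_{i\in\mathcal M}\Big[u_i^\top a^\top\tilde\Omega_i\Psi\tilde\Omega_iau_i+\frac{\operatorname{tr}\{(\tilde\Omega_iH\tilde\Omega_i\Psi)^2\}}{2(1+h_{ii})^2}\Big].$$
On $\mathcal E$ we have $\Psi\preceq(1+C\delta)\tilde\Psi$, and always $\tilde\Omega_i\tilde\Psi\tilde\Omega_i=\tilde\Omega_i$. The variance is therefore at most $(1+C\delta)\langle(a,H),\tilde{\mathcal J}(a,H)\rangle$. Hence, on $\mathcal E$,
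$$E(Z_1\mid\mathcal F)=0,\qquad \operatorname{cov}(Z_1\mid\mathcal F)\preceq(1+C\delta)\tilde V. \tag{A.3}$$

The operator $\tilde{\mathcal J}$ is block diagonal, so $\tilde{\mathcal J}^{-1}U_2=(0,H_2)$ for some $H_2$. By (A.1), $\|Z_2\|\le C\|H_2\tilde\gamma\|$ on $\mathcal E$, where $\tilde\gamma$ is $\gamma$ at $\tilde\Psi$. Each coordinate of $H_2\tilde\gamma$ has the form
$$\sum_{i\in\mathcal M}\{2e_i^\top N_if_i+f_i^\top N_if_i-h_{ii}\operatorname{tr}(N_i\Psi)\}.$$
The symmetric matrices $N_i$ are random only through $\tilde\Psi$, and $\|N_i\|_F\le C/n$ when $\|\tilde\Psi-\Psi\|\le\eta$.

Given $\tilde\Psi$, the $f_i$ are centered and jointly normal, with $\operatorname{cov}(f_i,f_l)=h_{il}\Psi$. They are independent of the $e_i$, $i\in\mathcal M$. The conditional second moment of the coordinate is thus
$$4\sum_ih_{ii}\operatorname{tr}\{(N_i\Psi)^2\}+2\sum_{i,l}h_{il}^2\operatorname{tr}(N_i\Psi N_l\Psi)\le\frac{Cp}{(\delta n)^2}.$$
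The inequality holds because the matrix $(h_{il})$ has rank at most $p$ and norm at most $C/\delta$. Summing over coordinates and adding the bound on $Z_0$ gives
$$E\,1_{\mathcal E}\|Z_0+Z_2\|^2\le C\delta^2p/n. \tag{A.4}$$

**Conclusion.** Let $\tilde T=T(\hat t;\tilde\Sigma,\tilde V)$, and let $\tilde r$ and $\tilde\rho$ be $r$ and $\rho$ computed with $(\tilde\Sigma,\tilde V)$. The representation $\rho=\max_W\min_Tr(T,W)$ shows that $\tilde\rho(t)\le(1+C\delta)\rho_n(\theta)$ on $\mathcal E$. Since $\beta\beta^\top\in\mathcal W(t)$, (A.3) and Lemma 1(i)–(ii) give, on $\mathcal E$,
$$E\{\|(\tilde T-I)\beta+\tilde TZ_1\|_\Sigma^2\mid\mathcal F\}\le(1+C\delta)\,\tilde r(\tilde T,\beta\beta^\top)\le(1+C\delta)\{\rho_n(\theta)^{1/2}+C\|\hat t-t\|\}^2.$$
Combine this with (A.2), (A.4), $\|\tilde T\|\le C$, and $\rho_n(\theta)\le Cp/n$ to obtain
$$\{E\,1_{\mathcal E}\|b_0-\beta\|_\Sigma^2\}^{1/2}\le\rho_n(\theta)^{1/2}+C(\delta p/n)^{1/2}.$$
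Lemma A.1 with $Q=n_1\Sigma$ gives the same bound for $\hat\beta$, because $K/(\delta n_1)\le C\delta^3p/n$. The excluded events add $O(n^{-3})$ to the capped risk. Squaring proves (a). ∎

### A.5 Proof of Theorem 2(b)

For large $n$, $\mathcal N(\theta)\subseteq\Theta_{2\Lambda}$. On this neighborhood $\rho_n(\theta')\le(1+C\zeta_n)\rho_n(\theta)$, by smoothness and the monotonicity of $\rho$ in $t$. Part (a), with $2\Lambda$ in place of $\Lambda$, gives both upper bounds.

It remains to bound the minimax risk from below. We use the van Trees method (Gill and Levit 1995), which Belitser and Levit (1995) applied to Pinsker's problem. Let $\phi_0=(\beta_0,\nu_0)$, $\mathcal I_0$, $\Sigma$, $V$, and $t$ be the values at the center $\theta$. Let $\Pi$ extract $\beta$ from $\phi$. All bounds below are uniform in $\theta$.

**The prior.** Fix $\kappa\ge1$, and set
$$W=W_t(I+nW_t/\kappa)^{-1},\qquad \bar t_s=\min\{t_s,(\kappa d_s/n)^{1/2}\},\qquad \Gamma=\operatorname{diag}\{W,(\kappa/n)I\}.$$
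Then $W\preceq W_t$ and $W\preceq(\kappa/n)I$, so $W\in\mathcal W(\bar t)$. Let $\beta_c$ have blocks $(1-\bar t_s/t_s)\beta_{0(s)}$, read as zero when $t_s=0$.

Let $g$ be standard normal in the space of $\phi$, and write $\Gamma^{1/2}g=(\alpha,\omega)$. By (F2), there is an absolute constant $C_1$ such that $\|\omega\|<C_1(\kappa p/n)^{1/2}$ with probability at least $1-Ce^{-p}$. Let $\pi$ be the Euclidean projection onto the convex set
$$\{(\alpha,\omega):\|\alpha_{(s)}\|\le\bar t_s\text{ for all }s,\ \|\omega\|\le C_1(\kappa p/n)^{1/2}\}.$$
The prior is the law of
$$\phi(g)=(\beta_c,\nu_0)+\pi(\Gamma^{1/2}g).$$
Every value satisfies $\|\beta_{(s)}\|\le t_s$ and $\|\phi(g)-\phi_0\|\le C(\kappa p/n)^{1/2}=o(\zeta_n)$. Hence the prior is supported in $\mathcal N(\theta)$ for large $n$.

Given an estimator $b$, let $\bar b$ be its $\Sigma$-projection onto the convex set $\{\beta_c+\alpha:\|\alpha_{(s)}\|\le\bar t_s\text{ for all }s\}$. This set contains $\beta(g)=\Pi\phi(g)$ and has diameter $o(1)$. Therefore
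$$E\|\bar b-\beta(g)\|_\Sigma^2\le\{1+o(1)\}\sup_{\theta'\in\mathcal N(\theta)}R(b,\theta'),$$
where $E$ now averages over both the prior and the data.

**The information inequality.** Let $F$ be the Jacobian of $\pi$ at $\Gamma^{1/2}g$. It exists almost surely, has norm at most one, and is block diagonal with blocks $F_1,\dots,F_S,F_\nu$. If $\dot\ell$ is the likelihood score for $\phi$, the score of the joint density with respect to $g$ is $\psi=\Gamma^{1/2}F^\top\dot\ell-g$.

The map $\phi(g)$ is bounded and Lipschitz, $\bar b$ is bounded, and the normal likelihood is smooth on the compact support of the prior. Integration by parts in $g$ and the identity $E(\dot\ell\mid g)=0$ therefore give
$$E[\{\bar b-\beta(g)\}\psi^\top]=E(\Pi F\Gamma^{1/2}),\qquad E(\psi\psi^\top)=E(\Gamma^{1/2}F^\top\mathcal IF\Gamma^{1/2})+I.$$
Put
$$Q=\Gamma^{1/2}\mathcal I_0\Gamma^{1/2}+I,\qquad M=\Sigma^{1/2}\Pi\Gamma^{1/2}Q^{-1},\qquad N=\Gamma^{1/2}M^\top.$$
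Expanding $E\|\Sigma^{1/2}\{\bar b-\beta(g)\}-M\psi\|^2\ge0$ yields
$$E\|\bar b-\beta(g)\|_\Sigma^2\ge2E\operatorname{tr}(\Sigma^{1/2}\Pi FN)-E\|\mathcal I^{1/2}FN\|_F^2-\|M\|_F^2. \tag{A.5}$$

If $F$ and $\mathcal I$ are replaced by $I$ and $\mathcal I_0$, the right side becomes
$$\operatorname{tr}(\Sigma\Pi\Gamma^{1/2}Q^{-1}\Gamma^{1/2}\Pi^\top)\ge\frac{B(W_t)}{1+C/\kappa}=\frac{\rho_n(\theta)}{1+C/\kappa}. \tag{A.6}$$
To verify this inequality, first let $W_t$ be invertible. Then $\Gamma^{-1}=\Pi^\top W_t^{-1}\Pi+(n/\kappa)I$. Since $nI\preceq C\mathcal I_0$,
$$\Gamma^{1/2}Q^{-1}\Gamma^{1/2}=(\mathcal I_0+\Gamma^{-1})^{-1}\succeq(1+C/\kappa)^{-1}(\mathcal I_0+\Pi^\top W_t^{-1}\Pi)^{-1}.$$
The $\beta$ block of the last inverse is $(V^{-1}+W_t^{-1})^{-1}=V-V(V+W_t)^{-1}V$. The singular case follows by continuity.

**The replacement error.** Let $C_\kappa$ denote constants that may also depend on $\kappa$. We have
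$$\|M\|^2\le C_\kappa/n,\qquad \|N\|\le C_\kappa/n,\qquad \|N\|_F^2\le C_\kappa p/n^2.$$
Let $N_s$ be the rows of $N$ for source $s$. Then $\|N_s\|_F^2\le\|M\|^2\operatorname{tr}W_{ss}\le C_\kappa\bar t_s^2/n$. In particular, $N_s=0$ if $\bar t_s=0$.

Suppose that $\bar t_s>0$. If $\|\alpha_{(s)}\|<\bar t_s$, then $F_s=I$. If $\|\alpha_{(s)}\|>\bar t_s$, then $F_s$ has one zero eigenvalue and the others equal $\bar t_s/\|\alpha_{(s)}\|$. Hence
$$\|F_s-I\|_F^2\le1+d_s\big(\|\alpha_{(s)}\|^2/\bar t_s^2-1\big)_+^2.$$
The variable $\|\alpha_{(s)}\|^2$ has mean at most $\bar t_s^2$ and variance $2\operatorname{tr}(W_{ss}^2)\le2\kappa\bar t_s^2/n$. Combining the two bounds gives
$$E\|(F_s-I)N_s\|_F^2\le\frac{C_\kappa}{n^2}\min\Big(n\bar t_s^2,\ 1+\frac{d_s}{n\bar t_s^2}\Big)\le\frac{C_\kappa\sqrt{d_s}}{n^2}.$$
Also, $P(F_\nu\ne I)\le Ce^{-p}$. Summing over blocks,
$$E\|(F-I)N\|_F^2\le C_\kappa(\sqrt{Sp}+pe^{-p})/n^2=o(p/n^2).$$

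We have $\|\Sigma^{1/2}\Pi\|_F\le C\sqrt p$, $\|\mathcal I_0\|\le Cn$, and $\|\mathcal I-\mathcal I_0\|=o(n)$ on the support of the prior. By the Cauchy–Schwarz inequality, the replacement changes the right side of (A.5) by $o(p/n)$. By (A.6), the minimax risk is at least $\rho_n(\theta)-\{C/\kappa+o(1)\}p/n$. Since $\kappa$ is arbitrary, (b) follows. Lemma 1(iii) then gives (7). ∎

### A.6 Proof of Theorem 3

**The conditions.** By (F2), binomial and chi-square tail bounds, and the Borel–Cantelli lemma, almost surely, for $k=1,2$,
$$n_1/d^2\to1,\qquad \|X_k^\top X_k/n_k-I\|\to0,\qquad \max_i\big|\|x_{i\Delta_k}\|^2/p_k-1\big|\to0.$$
So the leverages of model $k$ are uniformly $\{1+o(1)\}p_k/n_k$ on $\mathcal S_k$ and $\{1+o(1)\}p_k/n_1$ on $\mathcal S_1$. Also $\|\Sigma-I\|\to0$. These facts give (C3), (C6), (A2), (A4), $\tau\to0$, and the stated equivalence of the losses.

Let $P_k$ be the hat matrix of model $k$ on $\mathcal S_1$, and let $w$ be the weight of the full model. Then
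$$\tilde R_n(w)=d_1+w^2(d_2+d_3)+(1-w)^2\|(I-P_2)\mu_{\mathcal S_1}\|^2.$$
The last squared norm is distributed as $\|\beta_{(2)}\|^2\chi^2_{n_1-d_1}$, so it equals $\{m^2+o(1)\}d$ almost surely. Thus $\tilde R_n(w)$ is of exact order $d$, uniformly in $w$, which gives (C4) and (C5). The remaining conditions are immediate from the construction.

**The cross-validation weight.** Put $\hat e_k=(I-P_k)y_{\mathcal S_1}$. The difference $\hat e_2-\hat e_1=(P_1-P_2)y_{\mathcal S_1}$ is orthogonal to $\hat e_1$, and
$$\|\hat e_1\|^2/n_1\to_p1,\qquad \|\hat e_2-\hat e_1\|^2/d\to_pq.$$
The delete-one residuals are $c_k=(I+E_k)\hat e_k$, where $E_k$ is diagonal with entries uniformly $p_k/n_1+o(1/d)$. In particular, $\|E_k\hat e_k\|=O_p(1)$. It follows that $\|c_2-c_1\|^2=qd+o_p(d)$ and
$$c_2^\top(c_2-c_1)=\|\hat e_2-\hat e_1\|^2+\hat e_2^\top E_2\hat e_2-\hat e_2^\top E_1\hat e_1+o_p(d)=qd+p_2-p_1+o_p(d).$$
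Since $p_1-p_2=(m+1)d$, the minimizer of $\|wc_1+(1-w)c_2\|^2$ satisfies $\tilde w_1\to_pm^2/q$.

**Parts (a) and (b).** Up to errors of norm $o_p(d^{-1/2})$, $\hat\beta_1-\beta$ equals $X_1^\top\varepsilon_{\mathcal S_1}/n_1$, and $\hat\beta_2-\beta$ has blocks $X_2^\top\varepsilon/n$, $-\beta_{(2)}$, and $0$. Here we use that the omitted source perturbs the first block of $\hat\beta_2$ by a vector of squared norm $O_p(\|\beta_{(2)}\|^2d_1/n)=O_p(d^{-2})$.

Condition on the errors and the patterns. Apart from the intercept, the coordinates of the two random terms are centered normal and independent across covariates. Their variances are asymptotic to $1/n_1$ and $1/n$. In the first source their covariance is asymptotic to $1/n$. For $a_k=(n_1/d)^{1/2}(\hat\beta_k-\beta)$, the law of large numbers gives
$$\|a_1\|^2\to_pm^3+m+1,\qquad \|a_2\|^2\to_pm^2+1,\qquad a_1^\top a_2\to_p1,\qquad a_k^\top\beta\to_p0.$$
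Uniformly in $w\in[0,1]$, therefore,
$$d^{-1}L_n\{w\hat\beta_1+(1-w)\hat\beta_2\}\to_p1+(m^3+m)w^2+m^2(1-w)^2=f_m+mq(w-m/q)^2.$$
This proves (a) and the first claim in (b).

For real weights, the loss divided by $d$ is
$$\{1+o(1)\}\big\|w_1a_1+w_2a_2+(w_1+w_2-1)(n_1/d)^{1/2}\beta\big\|^2.$$
The Gram matrix of $(a_1,a_2,\beta)$ has a positive definite limit in which $\beta$ is orthogonal to $a_1$ and $a_2$. Since $n_1/d\to\infty$, the minimizing weights are $O_p(1)$ and their sum tends to one. The minimum therefore has the same limit $f_m$.

**Parts (c) and (d).** Here $A_z=0$ and $\|\Psi-I\|\to0$. At $\Psi=I$, (4) and (A.1) give
$$V=\operatorname{diag}\Big\{\Big(\sum_{i=1}^nu_iu_i^\top\Big)^{-1},\ n_1^{-1}I\Big\}.$$
By smoothness, the true $V$ agrees with $\operatorname{diag}(n^{-1}I,n_1^{-1}I)$ within $1+o(1)$. This proves (c).

Finally, take $T=\operatorname{diag}(I,I,0)$. Since $t_3=0$, we have $(I-T)W=0$ for every $W\in\mathcal W(t)$. Hence
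$$\rho_n(\theta)\le\operatorname{tr}(\Sigma TVT^\top)=\{2+o(1)\}d/n_1,$$
and Theorem 2(a) gives (d). ∎
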